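\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\gap}{\operatorname{gap}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A multilevel splitting Monte Carlo method for sampling Coulomb gases in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a Monte Carlo method that samples the Gibbs distribution of $N$ Coulomb particles, at fixed density and temperature, to total variation error $\varepsilon$ with $N\,\mathrm{polylog}(N/\varepsilon)$ expected operations, burn-in included. This holds in every dimension $d\ge3$ above a temperature independent of $N$, and in the plane at all inverse temperatures $\beta\le2$. The confining potential may have many wells. The proof has two parts. First, the unlabelled gas satisfies approximate tensorization of entropy uniformly in $N$, so the heat-bath chain mixes in the optimal number $\cO(N\log N)$ of moves. Second, at every temperature, a heat-bath move can be carried out in amortized polylogarithmic time, although it redraws a particle over the whole system and changes the potential everywhere. The main estimates rest on splitting the interaction into a smooth part and a singular part of short range.
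\end{abstract}

\section{Introduction}

Markov chain Monte Carlo is a basic tool for computing equilibrium properties of many-body systems \cite{FS}. Its cost is the number of moves needed to reach equilibrium times the price of a move, and for charged particles both factors are hard to control. The basic model is the Coulomb gas, or one-component plasma,
\begin{gather}\label{eq:gibbs}
\mu(dx)=Z^{-1}e^{-\beta U(x)}dx,\qquad U(x)=\sum_{i=1}^NV(x_i)+\sum_{i<j}\phi(x_i-x_j),
\end{gather}
where $x_i\in\bbR^d$, $\phi(x)=-\log|x|$ for $d=2$, and $\phi(x)=|x|^{2-d}$ for $d\ge3$. We work in the thermodynamic regime: $\beta$ is fixed and $V$ confines the particles to a volume of order $N$. The interaction is singular, is not integrable at infinity, and carries no mean-field factor $1/N$. If $V$ has several wells, the barriers between them may grow with $N$.

Li, Liu and Peng \cite{LLP}, following Li, Xu and Zhao \cite{LXZ}, address long range, singularity and multiple wells together by splitting the energy. A smooth part generates a proposal, the remainder enters a rejection step, and random batches reduce the price of a step to $\cO(1)$; see also \cite{JLXZ}. The theorem in \cite{LLP} bounds the energy error along one proposal. Fast mixing is supported there by heuristics and experiments, and the trade-off between cost and accuracy is left open. The question behind these methods is whether a sample of the whole system, with controlled error, can be obtained at a total cost essentially proportional to $N$.

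We answer this question for the Coulomb gas at weak coupling, with a multilevel splitting Monte Carlo (MSMC) method. It keeps the splitting and the one-particle updates of \cite{LLP}, but replaces the random batch trajectories by global proposals drawn from a stored potential. The results are the following.
\begin{enumerate}[(a)]
\item For $d\ge3$ and $\beta\le\beta_0$, with $\beta_0$ independent of $N$, and for $d=2$ and $\beta\le2$, MSMC samples \eqref{eq:gibbs} to total variation error $\varepsilon$ at expected cost $N\,\mathrm{polylog}(N/\varepsilon)$ (Theorem \ref{thm:main}). Up to logarithms, this is the cost of writing down the output. Neither a warm start nor the equilibrium density is required.
\item In the same range, one heat-bath move contracts the relative entropy of an exchangeable law by the factor $1-1/(2N)$ (Theorem \ref{thm:ent}). The unlabelled configuration therefore mixes in $\cO(N\log N)$ moves from any initial state.
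\item At every temperature, MSMC performs heat-bath moves at polylogarithmic amortized cost (Theorem \ref{thm:cost}). The stored potential is refreshed only where its gradient has become inaccurate, and the number of refreshments is bounded by the energy that the chain dissipates.
\end{enumerate}

Earlier fast Monte Carlo methods for Coulomb systems concern the price of a move. Multipole expansions \cite{GR} and multilevel kernel splitting \cite{JG} lead to Metropolis trials of cost $\cO(\log N)$ \cite{GJLZ}, and the cell-veto method \cite{KK} treats an event at constant cost. These works do not bound the number of moves. Rejection-free methods, which must keep track of all possible moves, spend $\cO(N)$ per step \cite{SGMT}. Hamiltonian Monte Carlo for \eqref{eq:gibbs} is studied numerically in \cite{CF}. When $d=\beta=2$, the determinantal sampler of \cite{HKPV} applies, at a cost of at least $N^3$.

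Poincar\'e and logarithmic Sobolev inequalities for Coulomb gases, uniform in $N$, are proved in \cite{BM,GLNW,Ros} in mean-field regimes, and a Poincar\'e inequality for the Ginibre ensemble is proved in \cite{Cha}. They concern Langevin dynamics. For jump dynamics of continuum gases, spectral gaps and entropy decay are obtained in \cite{BCDP,KKO,DP,GJM} when the Mayer function $1-e^{-\beta\phi}$ is integrable, which fails here.

Our proof of (b) follows the Bochner method of \cite{BCDP,DP}, applied to an analogue of Wu's entropy functional \cite{Wu}. The role of positive definiteness of the Mayer function was found by Kondratiev, Kuna and Ohlerich \cite{KKO}. For $d\ge3$ this positivity fails, and the defect is weighted by an insertion density that is very large inside a void. The main new step absorbs the defect by a version of Thoma's isotropic averaging \cite{Tho}, at a radius that depends on the configuration. The planar case of (b) is much easier. It is a continuum form of results on log-concave polynomials \cite{ALOV,CGM}, and in the plane our contribution is (c) and its consequence (a).

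Section \ref{sec:method} describes the method. Section \ref{sec:theory} states and proves the theorems, and Section \ref{sec:ex} gives examples and limitations. One elementary lemma is proved in the appendix.

\section{The multilevel splitting Monte Carlo method}\label{sec:method}

We identify a finite configuration $\zeta$ with its counting measure and write
\[
W_\zeta=V+\phi*\zeta,\qquad Z_\zeta=\int e^{-\beta W_\zeta},\qquad \rho_\zeta=Z_\zeta^{-1}e^{-\beta W_\zeta}.
\]
A move of the \emph{heat-bath chain} picks a label $i$ uniformly and redraws $x_i$ from $\rho_\zeta$, where $\zeta=\sum_{j\ne i}\delta_{x_j}$. MSMC simulates this chain.

Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$, and put $\phi_\sigma=\gamma_\sigma*\phi$ and $\phi_0=\phi$. Since $-\Delta\phi=c_d\delta_0$ with $c_d>0$,
\begin{gather}\label{eq:heat}
\phi_\sigma-\phi_{\sigma'}=c_d\int_\sigma^{\sigma'}\gamma_s\,s\,ds>0,\qquad 0\le\sigma<\sigma'.
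\end{gather}
The basic splitting is $\phi=\phi_1+(\phi-\phi_1)$. We denote the smooth part of the potential and its minimum by
\[
S_\zeta=V+\phi_1*\zeta,\qquad m_\zeta=\min S_\zeta .
\]

Cost is counted in the real-number model. Arithmetic operations, comparisons, elementary functions, uniform and Gaussian random numbers, and evaluations of $V$ each cost one unit. Constants $c,C>0$ depend only on $d$, $\beta$ and the constant $A$ in Assumption \ref{as:V} below. Exponents $p$ depend only on $d$. All of these may change from line to line. The accuracy is set by an integer $\lambda\ge C_0\log N$, where the large constant $C_0$ is chosen last. A quantity is \emph{negligible} if it is $\cO(e^{-c\lambda^2})$. It remains negligible after multiplication by $e^{C\lambda}$, and in particular by fixed powers of $N$ and $\lambda$.

\subsection{Multilevel splitting with delayed updates}

Fix $L$ with $\lambda N^{1/d}\le L\le2\lambda N^{1/d}$ and let $D=[-L,L]^d$. Put $\sigma_k=16^k$, and let $k_*$ be the least integer with $\sigma_{k_*}/\lambda>4L$. Then $k_*\le\lambda$. Let $\Lambda$ be the half-open cube of side $\sigma_{k_*}/\lambda$ centred at the origin. All particles will stay in $\Lambda$.

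Subdivide $\Lambda$ repeatedly into $16^d$ equal children. For $-\lambda\le k\le k_*$, a cube $Q$ of \emph{level} $k$ has side $\sigma_k/\lambda$, and $z_Q$ denotes its centre. Cubes of level $0$ are called \emph{cells}. There are at most $C\lambda^{2d}N$ cubes of nonnegative level. Cubes of negative level are created only when they are used.

Following the multilevel splitting of \cite{JG,GJLZ}, set $\psi_k=\phi_{\sigma_k}-\phi_{\sigma_{k+1}}$ for $k<k_*$, and $\psi_{k_*}=\phi_{\sigma_{k_*}}$. Thus $\sum_{j\ge k}\psi_j=\phi_{\sigma_k}$. For $y\in\Lambda$ and $Q$ of level $k$, let $\psi_{Q,y}$ be the Taylor polynomial of $\psi_k(\cdot-y)$ at $y$ of degree $\lambda^3$ if $\operatorname{dist}(y,Q)\le\lambda\sigma_k$, and let it be zero otherwise. Then
\begin{gather}\label{eq:taylor}
\|\psi_{Q,y}-\psi_k(\cdot-y)\|_{C^1(Q)}\ \text{ is negligible.}
\end{gather}
For distant cubes this follows from the Gaussian decay in \eqref{eq:heat}. For the others, expand the exponential in \eqref{eq:heat}. Its argument is at most $C\lambda^2$ in absolute value, so the remainder after $\lambda^3/2$ terms is negligible. At the top level use $\phi_\sigma(x)=\phi_\sigma(0)+c_d\int_\sigma^\infty(\gamma_s(x)-\gamma_s(0))s\,ds$ in the same way. These expansions give the coefficients explicitly. For each $y$, at most $\lambda^p$ of the $\psi_{Q,y}$ are nonzero.

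Each cube stores a polynomial $F_Q$. To \emph{push} a cube of positive level is to add $F_Q$ to the polynomials of its children and then set $F_Q=0$, as in the usual lazy updating of a tree. Cubes of nonnegative level also store weights,
\[
M_Q=e^{-\beta(V(z_Q)+F_Q(z_Q))}\ \text{ for cells},\qquad
M_Q=e^{-\beta F_Q(z_Q)}\sum_{Q'\text{ child of }Q}M_{Q'}\ \text{ otherwise}.
\]
To \emph{build} the tree for a configuration $\zeta$, set $F_Q=\sum_{y\in\zeta}\psi_{Q,y}$, push all cubes of positive level from the top down, and compute the weights. This costs $\lambda^pN$. Later changes are made by Algorithm \ref{alg:update}.

\begin{algorithm}[H]
\caption{(Insertion or removal of a particle at $y$)}\label{alg:update}
\begin{algorithmic}[1]
\State Add the nonzero $\psi_{Q,y}$ to the corresponding $F_Q$, or subtract them for a removal.
\For{$k=k_*,\dots,1$ and each $Q$ of level $k$ whose polynomial has changed}
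\State Compute a number $g$ with $g\le\sup_Q|\nabla F_Q|\le2g$. If $g>1/(2\sigma_k)$, push $Q$.
\EndFor
\State Recompute the weights of the changed cubes and of their ancestors, from the bottom up.
\end{algorithmic}
\end{algorithm}

By Markov's inequality for polynomials, one can take for $g$ the maximum of $|\nabla F_Q|$ on a grid of $\lambda^p$ points. An update therefore costs $\lambda^p(1+\text{number of pushes})$. After each update,
\begin{gather}\label{eq:inv}
\sup_Q|\nabla F_Q|\le1/\sigma_k\qquad\text{for all $Q$ of level $k\ge1$}.
\end{gather}

\subsection{The proposal and the rejection step}

Suppose the tree holds $\zeta$. For $y\in\Lambda$ and a cell centre $z$, define
\[
\widetilde W(y)=V(y)+\sum_{Q\ni y}F_Q(y),\qquad
\widetilde S(z)=V(z)+\sum_{Q\ni z,\ \mathrm{level}(Q)\ge0}F_Q(z_Q).
\]
A push does not change the sum of the polynomials over a cell and its ancestors. Hence \eqref{eq:taylor}, \eqref{eq:inv} and $k_*\le\lambda$ give
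\begin{gather}\label{eq:stored}
\widetilde W-(V+\phi_{\sigma_{-\lambda}}*\zeta)\ \text{ is negligible on }\Lambda,\qquad |\widetilde S(z)-S_\zeta(z)|\le C.
\end{gather}
The crude potential $\widetilde S$ generates the proposal, and the accurate potential $\widetilde W$ corrects it.

\begin{algorithm}[H]
\caption{(One move)}\label{alg:move}
\begin{algorithmic}[1]
\State Pick a label $i$ uniformly and remove $x_i$ from the tree.
\Repeat
\State Descend from $\Lambda$ to a cell, choosing children with probabilities proportional to their weights. Let $z$ be the centre of this cell.
\State Draw $y$ uniformly from $z+[-\lambda,\lambda]^d$.
\State Compute $E(y)=\sum_{|z'-y|_\infty\le\lambda}e^{-\beta\widetilde S(z')}$, the sum being over cell centres.
\State Accept $y$ with probability $\mathbf 1_D(y)e^{-\beta\widetilde W(y)}/(C_1E(y))$.
\Until{$y$ is accepted}
\State Set $x_i\leftarrow y$ and insert it in the tree.
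\end{algorithmic}
\end{algorithm}

The constant $C_1$ is supplied by Lemma \ref{lem:move}. Each trial costs $\lambda^p$.

\subsection{Initialization from coarser systems}

The tree is cheap to maintain when the energy is close to its minimum. We reach such a state by nested iteration, as in multigrid methods \cite{Bra}. Let $J$ be the least integer with $2^{dJ}\ge N$, and set
\[
N_j=\lceil2^{-dj}N\rceil,\qquad V_j(x)=4^{-j}V(2^jx),\qquad L_j=2^{J-j}\lambda,\qquad 0\le j\le J.
\]

\begin{algorithm}[H]
\caption{(MSMC with $T$ final moves)}\label{alg:msmc}
\begin{algorithmic}[1]
\State Place one particle at the origin.
\For{$j=J-1,\dots,0$}
\State Replace each particle $x$ by $2^d$ particles $2x+\xi$. The $\xi$ are independent, with law $\mathcal N(0,\frac32I_d)$ conditioned on $|\xi|_\infty\le\lambda$. Keep the first $N_j$ particles.
\State Build the tree for the data $(N_j,V_j,L_j)$.
\State Apply Algorithm \ref{alg:move} $\lambda N_j$ times if $j>0$, and $T$ times if $j=0$.
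\EndFor
\State Return the particles in a uniformly random order.
\end{algorithmic}
\end{algorithm}

We have $\lambda N_j^{1/d}\le L_j\le2\lambda N_j^{1/d}$. By induction, the particles of stage $j$ satisfy $|x|_\infty\le2L_j-\lambda$, so they lie in the cube $\Lambda$ of that stage.

\section{Theoretical properties of MSMC}\label{sec:theory}

\subsection{Main results}

\begin{assumption}\label{as:V}
$N\ge2$, $V\in C^2(\bbR^d)$, and for some $A\ge1$ and all $x$,
\[
\|\nabla^2V(x)\|\le A,\qquad A^{-1}|x|^2-AN^{2/d}\le V(x)\le A(|x|^2+N^{2/d}).
\]
\end{assumption}

The potential may depend on $N$ and need not be convex. Each $V_j$ satisfies the same inequalities with $N_j$ in place of $N$. Assumption \ref{as:V} is in force from now on.

\begin{theorem}\label{thm:main}
For $d\ge3$ there is $\beta_0=\beta_0(d,A)>0$, and for $d=2$ one can take $\beta_0=2$, such that the following holds. Let $0<\beta\le\beta_0$ and $0<\varepsilon<1/2$. With $\lambda=\lceil C_0\log(N/\varepsilon)\rceil$ and $T=\lambda N$, the output of Algorithm \ref{alg:msmc} is within total variation distance $\varepsilon$ of $\mu$. The expected cost is at most
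\[
CN\log^p(N/\varepsilon).
\]
\end{theorem}

This follows from one result on the number of moves and one on their price. Let $P_i$ denote conditional expectation under $\mu$ given $(x_j)_{j\ne i}$, and let $\Ent f=\mu[f\log f]-\mu[f]\log\mu[f]$. The next inequality is approximate tensorization of entropy in the sense of \cite{CMT}, for symmetric functions.

\begin{theorem}\label{thm:ent}
Let $0<\beta\le\beta_0$. For every symmetric $f\ge0$ of finite entropy,
\begin{gather}\label{eq:AT}
\kappa\Ent f\le\sum_{i=1}^N\big(\Ent f-\Ent P_if\big).
\end{gather}
Here $\kappa=1$ if $d=2$, and $\kappa=1-C(d,A)\beta^{d/(d-2)}\ge1/2$ if $d\ge3$.
\end{theorem}

\begin{corollary}\label{cor:mix}
Let $0<\beta\le\beta_0$ and $0<\varepsilon<1/2$. Run the heat-bath chain from any initial state for at least $CN\log(N/\varepsilon)$ moves, and permute the labels uniformly. The resulting law is within total variation distance $\varepsilon$ of $\mu$.
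\end{corollary}

\begin{theorem}\label{thm:cost}
Let $d\ge2$ and $\beta>0$ be arbitrary, and let $1\le T\le e^\lambda$. The expected cost of Algorithm \ref{alg:msmc} is at most $C\lambda^p(N+T)$. Its last $T$ moves can be coupled with the heat-bath chain started at the same state so that the two agree with probability at least $1-Te^{-\lambda}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $C_0$ large, $T=\lambda N$ satisfies $Te^{-\lambda}\le\varepsilon/2$ and exceeds the number of moves required by Corollary \ref{cor:mix} for error $\varepsilon/2$. Apply Theorem \ref{thm:cost}.
\end{proof}

\begin{remark}
The order $N\log N$ in Corollary \ref{cor:mix} is optimal. For fixed $\delta>0$, after $(1-\delta)N\log N$ moves some particle is still at its initial position with probability tending to one. This event has $\mu$-measure zero.
\end{remark}

We will use the following bounds, which are proved in Appendix \ref{app:conf}.

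\begin{lemma}\label{lem:conf}
For every configuration $\zeta$ of at most $N$ points in $\bbR^d$,
\begin{gather}
W_\zeta(x)\ge S_\zeta(x)\ge m_\zeta+\Big(\frac{|x|^2}{2A}-CN^{2/d}\Big)_+,\label{eq:growth}\\
|S_\zeta-\gamma_1*W_\zeta|\le C,\qquad e^{-\beta S_\zeta}\le C\gamma_1*e^{-\beta W_\zeta},\qquad Z_\zeta\ge ce^{-\beta m_\zeta}.\label{eq:jensen}
\end{gather}
\end{lemma}

\subsection{Entropy estimates and the mixing time}

Until the end of the proof of Theorem \ref{thm:ent}, constants do not depend on $\beta$. In the next two lemmas $d\ge3$. The first applies the splitting idea to the Mayer function $K=1-e^{-\beta\phi}$. It is essential that the error involves only the negative part $v_-$ of $v$.

\begin{lemma}\label{lem:mayer}
There is a length $a=C(d)\beta^{1/(d-2)}$ such that, for all real $v\in L^1\cap L^2$,
\[
\iint K(x-y)v(x)v(y)\,dx\,dy\ge\frac\beta2\cQ(v)-Ca^d\|v_-\|_2^2,
\]
where
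\[
\cQ(v)=\frac1{(2\pi)^d}\int q(\xi)|\widehat v(\xi)|^2d\xi,\qquad q(\xi)=\frac{c_d}{|\xi|^2(1+a^2|\xi|^2)^d}.
\]
\end{lemma}

\begin{proof}
The function
\[
\phi^\flat=\int_0^\infty\phi_{a\sqrt{2t}}\,\frac{t^{d-1}e^{-t}}{(d-1)!}\,dt
\]
has Fourier transform $q$. Since $q$ is radially decreasing and $\|q\|_1=Ca^{2-d}$,
\[
(2\pi)^{-d}(q*q)(\xi)\le2\|q\|_1\,q(\xi/2)\le C_2a^{2-d}q(\xi),\qquad C_2=C_2(d).
\]
Define $a$ by $C_2\beta a^{2-d}=1/2$. By induction, the transform of $(\beta\phi^\flat)^n$ lies between $0$ and $2^{1-n}\beta q$. The transform of $K_1=1-e^{-\beta\phi^\flat}$ is therefore at least
\[
\Big(1-\sum_{n\ge2}\frac{2^{1-n}}{n!}\Big)\beta q\ge\frac{\beta q}2.
\]

The remainder $K_2=K-K_1=e^{-\beta\phi^\flat}-e^{-\beta\phi}$ is a function of $x/a$ that depends only on $d$. It is continuous, and by \eqref{eq:heat} it is strictly positive and decays faster than any power. Tile $\bbR^d$ by cubes of side $a$, indexed by $j\in\mathbb Z^d$, and let $\alpha_j^\pm$ be the integral of $v_\pm$ over cube $j$. Discarding nonnegative terms and using Young's inequality,
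\begin{align*}
\iint K_2(x-y)v(x)v(y)&\ge c\sum_j(\alpha_j^+)^2-C\sum_{j,j'}\frac{\alpha_j^+\alpha_{j'}^-}{(1+|j-j'|)^{d+1}}\\
&\ge c\|\alpha^+\|_2^2-C\|\alpha^+\|_2\|\alpha^-\|_2\ge-C\|\alpha^-\|_2^2.
\end{align*}
Finally $\|\alpha^-\|_2^2\le a^d\|v_-\|_2^2$.
\end{proof}

Fix a smooth radial probability density $\chi$ supported in $\{1\le|x|\le2\}$. For $k\ge0$ put
\[
R_k=2^k\beta^{-1/2},\qquad\chi_k=R_k^{-d}\chi(\cdot/R_k),\qquad n_k(x,\zeta)=R_k^{-d}\,\zeta\{z:|z-x|\le2R_k\}.
\]
The next lemma is a mean value inequality whose gain compensates for any local overcrowding.

\begin{lemma}\label{lem:avg}
For every finite configuration $\zeta$ and every $x$, there is $k\ge0$ such that
\begin{gather}\label{eq:avg}
e^{-\beta W_\zeta(x)}\le C\,\frac{2^{-k}}{1+n_k(x,\zeta)}\,\big(\chi_k*e^{-\beta W_\zeta}\big)(x).
\end{gather}
\end{lemma}

\begin{proof}
We may assume $x\notin\zeta$. We have $\chi_k*V\le V+2AR_k^2$. By Newton's theorem, the mean of $\phi(\cdot-z)$ on the sphere of radius $s$ about $x$ is $\max(s,|x-z|)^{2-d}$. This never exceeds $\phi(x-z)$, and it is smaller by at least $R_k^{2-d}$ when $s\ge R_k$ and $|x-z|\le R_k/2$. For $k\ge2$, the number of such particles $z$ is $4^{-d}n_{k-2}R_k^d$. Jensen's inequality gives
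\[
e^{-\beta W_\zeta(x)}\le\exp\big(4^k(2A-4^{-d}n_{k-2})\big)\,\big(\chi_k*e^{-\beta W_\zeta}\big)(x),
\]
with the term $n_{k-2}$ omitted when $k<2$.

Since $n_j\to0$, the maximum $n^*=\max_jn_j$ is attained at some $j$. If $n^*\le2\cdot4^d(2A+1)$, take $k=0$. Otherwise take $k=j+2$. The exponent is then at most $-4^k-4^{-d}n^*/2$. As $n_k\le n^*$, this gives \eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
We may assume that $f$ is bounded above and bounded away from zero. The general case follows by using $\min(f,n)+1/n$ and the lower semicontinuity of entropy.

\textbf{Step 1} --- Reduction to pairs of particles.

Let $I(f)$ be the right side of \eqref{eq:AT}. Put $\mathcal L=\sum_j(P_j-1)$ and $f_t=e^{t\mathcal L}f$. The function $f_t$ is symmetric and obeys the same bounds as $f$. The operator $\mathcal L$ is bounded, self-adjoint and nonpositive. Its kernel consists of the constants, because $\mu$ is equivalent to Lebesgue measure. Hence $\Ent f_t\to0$. Differentiation gives
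\[
-\frac d{dt}\Ent f_t=\cE(f_t),\qquad-\frac d{dt}I(f_t)=\cE(f_t)+\cJ(f_t),
\]
where
\[
\cE(f)=\sum_i\mu\Big[(f-P_if)\log\frac f{P_if}\Big],\qquad
\cJ(f)=\sum_{i\ne j}\mu\Big[(f-P_jf)\log\frac f{P_if}\Big].
\]
Since $I\ge0$, integration in $t$ shows that it suffices to prove
\begin{gather}\label{eq:goal}
\cJ(f)\ge-(1-\kappa)\cE(f).
\end{gather}

\textbf{Step 2} --- A two-particle inequality.

Fix $\zeta=\sum_{j\ge3}\delta_{x_j}$. Write $x=x_1$, $y=x_2$, $r=e^{-\beta W_\zeta}$ and
\[
\pi(dx,dy)=r(x)r(y)e^{-\beta\phi(x-y)}dx\,dy.
\]
Up to normalization, $\pi$ is the conditional law of $(x,y)$. By symmetry, $P_2f=g(x)$ and $P_1f=g(y)$ for a single function $g$. Define
\[
\bar g=\frac{\int rg}{\int r},\qquad u=\frac g{\bar g},\qquad v=r(u-1),\qquad w(x,y)=\frac f{g(y)}.
\]
Then $\int v=0$ and $P_1w=1$. The function $f-g(x)$ is $\pi$-orthogonal to functions of $x$, so
\[
\cJ_\zeta:=\int(f-P_2f)\log\frac f{P_1f}\,d\pi=\bar g\int\big(u(y)w-u(x)\big)\log\frac w{u(x)}\,d\pi.
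\]
For $s,t>0$ we have $s\log(s/t)\ge s-t+(\sqrt s-\sqrt t)^2$ and $-t\log(s/t)\ge t-s$. The last integrand is thus at least
\[
(u(y)-1)(w-u(x))+u(y)\big(\sqrt w-\sqrt{u(x)}\big)^2.
\]
In the integral of the first term, $w$ may be replaced by $P_1w=1$. Therefore
\begin{gather}\label{eq:pair}
\frac{\cJ_\zeta}{\bar g}\ge-\iint e^{-\beta\phi(x-y)}v(x)v(y)\,dx\,dy+B,\qquad
B=\int u(y)\big(\sqrt w-\sqrt{u(x)}\big)^2d\pi.
\end{gather}

If $d=2$, then $e^{-\beta\phi(x)}=|x|^\beta$. Schoenberg's theorem \cite{Sch} states that $\iint|x-y|^\beta v(x)v(y)\le0$ for $0<\beta\le2$, whenever $\int v=0$ and $\int(1+|x|^2)|v|<\infty$. Thus $\cJ_\zeta\ge0$, and \eqref{eq:goal} holds with $\kappa=1$.

From now on $d\ge3$, and $\beta$ is so small that $\beta\le1$ and $a\le1$. Put $b=(1-\sqrt u)_+\in[0,1]$ and $Y=\int r^2b^2<\infty$. We have $v_-\le2rb$. As $\int v=0$, we may replace $-e^{-\beta\phi}$ by $K$ in \eqref{eq:pair}, and Lemma \ref{lem:mayer} gives
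\begin{gather}\label{eq:defect}
\cJ_\zeta/\bar g\ge\frac\beta2\cQ(v)+B-Ca^dY.
\end{gather}

\textbf{Step 3} --- Estimation of $Y$.

Let $k=k(x,\zeta)$ be the least index for which \eqref{eq:avg} holds, and set
\[
\theta_\zeta(x,y)=\frac{2^{-k}}{1+n_k(x,\zeta)}\chi_k(x-y).
\]
Apply \eqref{eq:avg} to one factor $r$ in $Y$, and write $r=ru-v$ inside the convolution. By the Cauchy--Schwarz inequality,
\begin{gather}\label{eq:Y}
Y\le C\iint r(x)r(y)u(y)b(x)^2\theta_\zeta(x,y)\,dx\,dy+C\sqrt Y\sum_{k\ge0}2^{-k}\|\chi_k*v\|_2.
\end{gather}
Because $|\widehat\chi_k(\xi)|^2\le C(1+|\xi|^2/\beta)^{-d-1}\le C\beta q(\xi)$, the last term is at most $Y/2+C\beta\cQ(v)$.

Where $\theta_\zeta\ne0$ we have $|x-y|\ge1$, and so $r(x)r(y)\,dx\,dy\le e\,\pi(dx,dy)$. Moreover $\theta_\zeta\le C$ and
\[
b(x)^2\le2\big(\sqrt w-\sqrt{u(x)}\big)^2+2(\sqrt w-1)^2.
\]
Hence \eqref{eq:Y} yields
\[
Y\le C\beta\cQ(v)+CB+C\int u(y)(\sqrt w-1)^2\theta_\zeta\,d\pi.
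\]
For $\beta\le\beta_0(d,A)$, the first two terms are absorbed in \eqref{eq:defect}. Let $h=(\sqrt f-\sqrt{P_1f})^2$, which equals $\bar g\,u(y)(\sqrt w-1)^2$. We obtain
\begin{gather}\label{eq:local}
\cJ_\zeta\ge-Ca^d\int h\,\theta_\zeta\,d\pi.
\end{gather}

\textbf{Step 4} --- Summation over the second particle.

Integrate \eqref{eq:local} over $x_3,\dots,x_N$ against the remaining factors of $\mu$. Since $h$ is symmetric in $x_2,\dots,x_N$,
\[
\cJ(f)\ge-Ca^dN\,\mu\Big[h\sum_{j\ge2}\theta_{\zeta_j}(x_1,x_j)\Big],\qquad\zeta_j=\sum_{i\ne1,j}\delta_{x_i}.
\]
Let $\mathcal A_k=\{j\ge2:|x_j-x_1|\le2R_k\}$. For $j\in\mathcal A_k$,
\[
R_k^d\big(1+n_k(x_1,\zeta_j)\big)=R_k^d+|\mathcal A_k|-1\ge|\mathcal A_k|.
\]
It follows that, for every configuration,
\[
\sum_{j\ge2}\theta_{\zeta_j}(x_1,x_j)\le C\sum_{k\ge0}2^{-k}\sum_{j\in\mathcal A_k}\frac1{|\mathcal A_k|}\le C.
\]
Finally, $(s-t)\log(s/t)\ge4(\sqrt s-\sqrt t)^2$ gives $4N\mu[h]\le\cE(f)$. This proves \eqref{eq:goal} with $1-\kappa=Ca^d$.
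\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
With probability at least $1-\varepsilon/2$, every label is picked during the first $\lceil N\log(2N/\varepsilon)\rceil$ moves. Condition on any such sequence of labels, and let $\nu$ be the resulting law. By Lemma \ref{lem:conf}, each particle was last drawn from a conditional density bounded by
\[
C\exp\big(-\beta(|x|^2/(2A)-CN^{2/d})_+\big).
\]
Conditioning in the order of these last updates shows that $\nu$ has density at most $C^N$, that $\nu[V(x_i)]\le CN^2$, and that $\nu[\phi(x_i-x_j)]\le C$. Also $\log Z\le CN^3$, since $\phi(x-y)\ge-|x|-|y|$. Hence $\Ent(d\nu/d\mu)\le CN^3$.

Symmetrization does not increase entropy, and it commutes with the transition operator $P=N^{-1}\sum_iP_i$. For symmetric $f$, convexity and \eqref{eq:AT} give
\[
\Ent Pf\le\frac1N\sum_i\Ent P_if\le\Big(1-\frac1{2N}\Big)\Ent f.
\]
By Pinsker's inequality, a further $2N\log(CN^3/\varepsilon^2)$ moves suffice.
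\end{proof}

\subsection{Error estimates for one move}

In the rest of Section \ref{sec:theory}, $d\ge2$ and $\beta>0$ are arbitrary. The following lemma needs no assumption on the spacing of the particles.

\begin{lemma}\label{lem:move}
There is a constant $C_1$ such that the following holds for every configuration $\zeta$ of $N-1$ points in $\Lambda$. The acceptance probability in Algorithm \ref{alg:move} is at most one, and each trial succeeds with probability at least $c\lambda^{-2d}$. The density $\widetilde\rho_\zeta$ of the accepted point satisfies
\begin{gather}\label{eq:move}
\|\widetilde\rho_\zeta-\rho_\zeta\|_1\le e^{-\lambda},\qquad\int S_\zeta\,\widetilde\rho_\zeta\le m_\zeta+C\lambda.
\end{gather}
\end{lemma}

\begin{proof}
\textbf{Step 1} --- The proposal dominates the target.

We use Gaussian quadrature on a lattice, as in \cite{DR}. The cell centres belong to a translate $\mathcal Z$ of $\lambda^{-1}\mathbb Z^d$. Fix $y\in D$ and put $\alpha_z=\lambda^{-d}\gamma_1(y-z)$ for $z\in\mathcal Z$. Poisson summation and the identity
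\[
\gamma_1(y-z)\gamma_1(z-x)=\gamma_{\sqrt2}(y-x)\,\gamma_{1/\sqrt2}\Big(z-\frac{x+y}2\Big)
\]
give, uniformly in $x$,
\[
\sum_z\alpha_z=1+\cO(e^{-c\lambda^2}),\qquad
\sum_z\alpha_z\gamma_1(z-x)=\gamma_{\sqrt2}(y-x)\big(1+\cO(e^{-c\lambda^2})\big).
\]
Integrate the second relation against $W_\zeta(x)$. For $\sigma\in\{1,\sqrt2\}$ we have $\gamma_\sigma*|W_\zeta|(x)\le e^{C\lambda}(1+|x|^2)$. The error is therefore negligible, and so is the contribution of $|z-y|_\infty>\lambda$.

Thus, up to a negligible error, $\gamma_{\sqrt2}*W_\zeta(y)$ is a convex combination of the values $\gamma_1*W_\zeta(z)$ with $|z-y|_\infty\le\lambda$. All these $z$ lie in $\Lambda$. By \eqref{eq:heat}, \eqref{eq:stored}, \eqref{eq:jensen} and $|\gamma_{\sqrt2}*V-V|\le C$,
\[
\widetilde W(y)\ge\gamma_{\sqrt2}*W_\zeta(y)-C\ge\min_{|z-y|_\infty\le\lambda}\widetilde S(z)-C.
\]
Hence $e^{-\beta\widetilde W}\le C_1E$ on $D$ for a suitable $C_1$. The descent selects $z$ with probability proportional to $e^{-\beta\widetilde S(z)}$, so the proposal has density proportional to $E$. Consequently $\widetilde\rho_\zeta\propto\mathbf 1_De^{-\beta\widetilde W}$.

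\textbf{Step 2} --- The accepted point.

Let $W^\circ=V+\phi_{\sigma_{-\lambda}}*\zeta$. By \eqref{eq:heat}, $S_\zeta\le W^\circ\le W_\zeta$ and $\int(W_\zeta-W^\circ)\le CN16^{-2\lambda}$. With \eqref{eq:jensen} this gives
\[
\|e^{-\beta W^\circ}-e^{-\beta W_\zeta}\|_1\le CN16^{-2\lambda}Z_\zeta.
\]
By Lemma \ref{lem:conf}, $\rho_\zeta$ has negligible mass outside $D$. Together with \eqref{eq:stored}, we get
\begin{gather}\label{eq:L1}
\|Z_\zeta^{-1}\mathbf 1_De^{-\beta\widetilde W}-\rho_\zeta\|_1\le e^{-2\lambda}.
\end{gather}
This proves the first bound in \eqref{eq:move}. It also gives $\widetilde\rho_\zeta\le C\mathbf 1_De^{-\beta(S_\zeta-m_\zeta)}$. Hence $S_\zeta-m_\zeta>t$ has probability at most $C|D|e^{-\beta t}$, and the second bound follows from $\log|D|\le C\lambda$.

Finally, \eqref{eq:stored}, \eqref{eq:jensen} and $\sum_z\gamma_1(z-x)\le C\lambda^d$ show that $\int E\le C\lambda^{2d}Z_\zeta$. By \eqref{eq:L1}, a trial succeeds with probability at least $c\lambda^{-2d}$.
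\end{proof}

\subsection{Estimates of the total cost}

It remains to count the pushes. For a compactly supported finite measure $\eta\ge0$, define the smoothed energy and its excess by
\[
H(\eta)=\int V\,d\eta+\frac12\iint\phi_1(x-y)\,d\eta(x)\,d\eta(y),\qquad\cX(\eta)=H(\eta)-H_*(\eta(\bbR^d)).
\]
Here $H_*(n)$ is the infimum of $H$ over all such measures of mass $n$. For a compactly supported signed measure $\omega$ of total mass zero, put
\[
\|\omega\|^2=\iint\phi_1(x-y)\,d\omega(x)\,d\omega(y)=c_d^{-1}\|\nabla\phi_{1/\sqrt2}*\omega\|_2^2.
\]
If $\eta$ and $\eta'$ have the same mass $n$, then
\begin{gather}\label{eq:quad}
H(\eta')-H(\eta)=\int S_\eta\,d(\eta'-\eta)+\frac12\|\eta'-\eta\|^2.
\end{gather}
In particular $H_*$ is finite, and
\begin{gather}\label{eq:gap}
0\le\cX(\eta)\le n\gap(\eta),\qquad\gap(\eta):=\frac1n\int S_\eta\,d\eta-m_\eta.
\end{gather}
This is the duality gap used in the analysis of the Frank--Wolfe method \cite{Jag}.

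\begin{proof}[Proof of Theorem \ref{thm:cost}]
The coupling statement follows from \eqref{eq:move}. In Steps 1--3 we consider one stage of Algorithm \ref{alg:msmc}. We write $N$, $V$ and $T$ for its particle number, potential and number of moves, and $\eta_t$ for the configuration after $t$ moves.

\textbf{Step 1} --- Dissipation of energy.

Suppose that a move takes a particle from $x$ to $y$, and let $\zeta=\eta_t-\delta_x$. On $\Lambda-\Lambda$ we have $|\phi_1|\le C\lambda$. By \eqref{eq:growth}, the minima $m_\zeta$ and $m_{\eta_t}$ are attained in $D$, so they differ by at most $C\lambda$. The label is uniform, so \eqref{eq:quad} and \eqref{eq:move} give
\begin{gather}\label{eq:drift}
\bbE\big[H(\eta_{t+1})-H(\eta_t)\mid\eta_0,\dots,\eta_t\big]\le-\gap(\eta_t)+C\lambda.
\end{gather}
Together with \eqref{eq:gap}, this yields
\begin{gather}\label{eq:diss}
\sum_{t<T}\bbE\gap(\eta_t)\le\bbE\cX(\eta_0)+C\lambda T,\qquad
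\bbE\cX(\eta_T)\le e^{-T/N}\bbE\cX(\eta_0)+C\lambda N.
\end{gather}

\textbf{Step 2} --- Increments of the field.

Let $\mathcal I$ be the set of labels picked between times $t$ and $t+\ell$. By \eqref{eq:quad} and $S_{\eta_t}\ge m_{\eta_t}$,
\[
\frac12\|\eta_{t+\ell}-\eta_t\|^2\le H(\eta_{t+\ell})-H(\eta_t)+\sum_{i\in\mathcal I}\big(S_{\eta_t}(x_i(t))-m_{\eta_t}\big).
\]
Given the past at time $t$, each label belongs to $\mathcal I$ with probability at most $\ell/N$. By \eqref{eq:drift}, the right side has expectation at most $\ell(C\lambda+\bbE\gap(\eta_t))$. Hence, for every $1\le\ell\le T$,
\begin{gather}\label{eq:incr}
\frac1\ell\sum_{t=0}^{T-\ell}\bbE\|\eta_{t+\ell}-\eta_t\|^2\le2\bbE\cX(\eta_0)+C\lambda T.
\end{gather}
No stationarity has been used.

\textbf{Step 3} --- The number of pushes.

Let $\zeta_n$, $0\le n\le2T$, be the configuration in the tree after $n$ calls of Algorithm \ref{alg:update}. Thus $\zeta_{2t}=\eta_t$ and $\zeta_{2t+1}=\eta_t-\delta_{y_t}$, where $y_t$ is the removed point. For a cube $Q$ of level $k\ge1$, define the seminorm
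\[
[\omega]_Q=\sigma_k\sup_Q|\nabla\phi_{\sigma_k}*\omega|.
\]
Let $G_Q(n)$ be the signed sum of all polynomials that $Q$ has received by the end of update $n$, directly or from its parent, including those received while the tree was built. A cube has passed $G_Q(n)-F_Q(n)$ to each child. By induction from the root,
\[
G_Q(n)+\sum_{Q'\supsetneq Q}F_{Q'}(n)=\sum_{Q'\supseteq Q}\sum_{y\in\zeta_n}\psi_{Q',y}.
\]
By \eqref{eq:taylor}, the right side is $\phi_{\sigma_k}*\zeta_n$ up to a negligible error in $C^1(Q)$.

Let $n<n'$ be consecutive times at which $Q$ is pushed, counting the initial push as time $0$. The polynomial pushed at time $n'$ is $G_Q(n')-G_Q(n)$, and its gradient exceeds $1/(2\sigma_k)$ somewhere in $Q$. By \eqref{eq:inv}, the ancestors account for at most $2\sum_{j>k}\sigma_j^{-1}\le2/(15\sigma_k)$ of this. Therefore
\begin{gather}\label{eq:push}
[\zeta_{n'}-\zeta_n]_Q\ge1/4.
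\end{gather}

Next we use the dyadic argument of Rademacher and Menshov. For any seminorm and any times $0\le t_0\le t_1\le\dots\le T$,
\begin{gather}\label{eq:RM}
\sum_i[\eta_{t_{i+1}}-\eta_{t_i}]^2\le2\log_2(2T)\sum_{\ell=2^j\le T}\frac1\ell\sum_{t=0}^{T-\ell}[\eta_{t+\ell}-\eta_t]^2.
\end{gather}
To see this, shift the dyadic grid by a uniform integer in $\{1,\dots,2^{\lceil\log_2T\rceil}\}$. Each $[t_i,t_{i+1})$ is a disjoint union of at most $2\log_2(2T)$ grid intervals, and no grid interval is used twice. Apply the Cauchy--Schwarz inequality and average over the shift. A given interval of length $\ell$ belongs to the grid with probability $1/\ell$.

Sum the squares of \eqref{eq:push}, replace each $\zeta_n$ by $\eta_{\lfloor n/2\rfloor}$, and apply \eqref{eq:RM}. The number of pushes of $Q$ after time $0$ is then at most
\begin{gather}\label{eq:count}
C\lambda\sum_{\ell=2^j\le T}\frac1\ell\sum_{t=0}^{T-\ell}[\eta_{t+\ell}-\eta_t]_Q^2+C\sum_{t<T}[\delta_{y_t}]_Q^2.
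\end{gather}

We now sum over the cubes of level $k$. Let $\tau^2=\sigma_k^2-1/2$. For $\omega$ of mass zero, Jensen's inequality gives
\[
|\nabla\phi_{\sigma_k}*\omega|^2\le\gamma_\tau*|\nabla\phi_{1/\sqrt2}*\omega|^2.
\]
The cubes have side $\sigma_k/\lambda\le\tau$, so $\sum_Q\sup_{x\in Q}\gamma_\tau(x-y)\le C(\lambda/\sigma_k)^d$ for all $y$. As $d\ge2$,
\[
\sum_Q[\omega]_Q^2\le C\lambda^d\sigma_k^{2-d}\|\omega\|^2\le C\lambda^d\|\omega\|^2.
\]
Similarly, $|\nabla\phi_\sigma(x)|\le C(\sigma+|x|)^{1-d}$ gives $\sum_Q[\delta_y]_Q^2\le C\lambda^{d+1}$ for $y\in\Lambda$. Insert these bounds and \eqref{eq:incr} in \eqref{eq:count}, and sum over the levels. The expected number of pushes is at most $C\lambda^p(T+\bbE\cX(\eta_0))$. By Lemma \ref{lem:move}, a move needs at most $C\lambda^{2d}$ trials on average. The expected cost of the stage is therefore at most
\begin{gather}\label{eq:stage}
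C\lambda^p\big(N+T+\bbE\cX(\eta_0)\big).
\end{gather}

\textbf{Step 4} --- The initial energy of each stage.

Let unprimed quantities refer to $V_j$ and primed ones to $V_{j+1}$, and put $n=N_{j+1}$. For a measure $\eta$ of mass $n$, let $\eta^\sharp$ be $2^d$ times its image under $x\mapsto2x$. Since $\phi_2(2x)=2^{2-d}\phi_1(x)-\mathbf 1_{\{d=2\}}\log2$,
\begin{gather}\label{eq:scale}
\int V_j\,d\eta^\sharp+\frac12\iint\phi_2(x-y)\,d\eta^\sharp(x)\,d\eta^\sharp(y)=2^{d+2}H'(\eta)-e_n,
\end{gather}
where $e_n$ depends only on $n$ and $d$. Every compactly supported measure of mass $2^dn$ has the form $\eta^\sharp$, and $\phi_1\ge\phi_2$. Hence $H_*(2^dn)\ge2^{d+2}H_*'(n)-e_n$.

Now let $\eta$ be the last configuration of stage $j+1$, and split its particles using unconditioned Gaussians $\xi$. For two distinct new particles with parents $x$ and $x'$, the expectation of $\phi_1$ is $\phi_2(2x-2x')$, because $1+\frac32+\frac32=4$. Each diagonal term and each value of $V_j$ changes in expectation by at most $C$. By \eqref{eq:scale}, the expected excess after splitting is at most $2^{d+2}\cX'(\eta)+Cn$.

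The event that all $|\xi|_\infty\le\lambda$ has probability at least $1/2$. As $\cX\ge0$, conditioning on it at most doubles the bound. Fewer than $2^d$ particles are then discarded. This increases $H$ by at most $C\lambda N_j$, since $V_j\ge-CN_j$ and $\phi_1\ge-C\lambda$ on $\Lambda-\Lambda$. Adding the missing mass at the origin shows that $H_*(2^dn)\le H_*(N_j)+CN_j$.

Let $a_j$ and $b_j$ be the expected excess before and after the moves of stage $j$. The preceding estimates and \eqref{eq:diss} give
\[
a_j\le2^{d+3}b_{j+1}+C\lambda N_j\quad(0\le j<J),\qquad b_j\le e^{-\lambda}a_j+C\lambda N_j\quad(0<j<J).
\]
The single initial particle has excess $b_J\le C$, by \eqref{eq:gap}. Since $2^{d+3}e^{-\lambda}\le1/2$, induction gives $a_j\le C\lambda N_j$ for all $j$. Summing \eqref{eq:stage} over the stages completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{The three-dimensional plasma.}
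For $d=3$ and $V(x)=\frac{2\pi}3|x|^2$, the particles fill a ball at unit density. For small fixed $\beta$, the constant in \eqref{eq:AT} is $1-\cO(\beta^3)$ uniformly in the size of the ball, and one sample costs $N\,\mathrm{polylog}(N/\varepsilon)$.

\paragraph{Planar gases.}
For $d=2$ and $V(x)=|x|^2/2$, Theorem \ref{thm:main} covers the non-determinantal range $0<\beta<2$ as well as the endpoint $\beta=2$, where $\mu$ is the law of the eigenvalues of a complex Ginibre matrix. No matrix model is used.

\paragraph{Several wells.}
Let $V(x)=N^{2/d}\mathcal V(N^{-1/d}x)$, where $\mathcal V$ is a fixed $C^2$ function with bounded Hessian and at least quadratic growth. Assumption \ref{as:V} holds with $A$ independent of $N$. The wells of $V$ may be separated by barriers of height of order $N^{2/d}$. The method finds the wells and distributes the particles among them without being told where they are.

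\begin{remark}
For $d\ge3$ the threshold $\beta_0$ is small and has not been computed. At larger $\beta$, Theorem \ref{thm:cost} still shows that sampling costs no more than the mixing time up to logarithms, but we do not bound that mixing time. The exponent $p$ is large and has not been optimized, and we make no claim about running times in practice. Charges of both signs and periodic boxes are not treated.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:conf}}\label{app:conf}

\begin{proof}
The bound $W_\zeta\ge S_\zeta$ follows from \eqref{eq:heat}. Also $|S_\zeta-\gamma_1*W_\zeta|=|V-\gamma_1*V|\le dA/2$. Jensen's inequality and $\gamma_1\le1$ then give
\[
e^{-\beta S_\zeta}\le C\gamma_1*e^{-\beta W_\zeta}\le CZ_\zeta,
\]
which proves \eqref{eq:jensen}.

Let $R=N^{1/d}$, and let $\overline W\ge m_\zeta$ be the mean of $W_\zeta$ on the sphere $\{|y|=R\}$. The mean of $V$ there is at most $2AR^2$. The mean of $\phi(\cdot-z)$ is the value of $\phi$ at radius $\max(R,|z|)$. This exceeds $\phi(x-z)$ by at most $R^{2-d}$ if $d\ge3$, and by at most $\log(1+|x|/R)\le|x|/R$ if $d=2$. Summing over at most $R^d$ particles, we obtain
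\[
W_\zeta(x)-\overline W\ge\frac{|x|^2}A-3AR^2-R^2-R|x|\ge\frac{|x|^2}{2A}-CR^2.
\]
Convolving with $\gamma_1$ gives the same bound for $S_\zeta$, with a larger $C$. Together with $S_\zeta\ge m_\zeta$, this is \eqref{eq:growth}.
\end{proof}

\end{document}
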